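# NECESSARY AND SUFFICIENT CONDITIONS FOR OPTIMAL POINTWISE CONVERGENCE RATES OF DENSITY ESTIMATORS WITH KERNELS OF FINITE TYPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat f$ be the estimator of a bounded univariate density $f$ built from a symmetric, compactly supported kernel and a bandwidth $h$. Karunamuni and Mehra gave four conditions on finite differences of $f$ which together suffice for its bias at a point to be $O(h^r)$. We give conditions that are both necessary and sufficient. For kernels of finite type, which include all piecewise polynomial kernels, and for almost every $x$, the bias at $x$ is $O(h^s)$ if and only if one finite difference at $x$ of an iterated integral of $f$ has the corresponding order. For a subclass containing all polynomial kernels, we obtain matching upper and lower bounds for a maximal form of the bias at every point. For any square integrable kernel, a bias of order $h^s$ on a set forces approximate Taylor expansions of every order below $s$ almost everywhere on that set. An example shows that the optimal rate can hold almost everywhere on an interval where $f$ is nowhere differentiable, and that whether it does depends on the smoothness of the kernel.

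*Key words and phrases:* Kernel density estimation, bias, mean square error, finite differences, converse theorems, Peano derivatives, Mellin transform.

## 1. Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a bounded Borel density $f$ on the line. Let $K_0$ be a real square integrable function which vanishes off $(0,1)$ and has integral 1. We study the estimator

$$\hat f(x)=\frac1{2nh}\sum_{i=1}^nK_0\left(\frac{|X_i-x|}{h}\right).\tag{1.1}$$

Its bias is

$$b(x,h)=\int_0^1K_0(u)g_x(hu)\,du,\qquad g_x(t)=\frac{f(x+t)+f(x-t)}2-f(x).\tag{1.2}$$

The kernel has order $r$ if $r$ is the least positive integer with $\int u^rK_0(u)du\neq0$. When $b(x,h)=O(h^r)$, a bandwidth proportional to $n^{-1/(2r+1)}$ gives a mean square error (MSE) of order $n^{-2r/(2r+1)}$. This is the optimal rate for $r$ times differentiable densities (Parzen (1962), Farrell (1972)).

Karunamuni and Mehra (1991), cited below as KM, sought this rate without differentiability at $x$. Write

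$$\Delta_\eta^NF(x)=\eta^{-N}\sum_{i=0}^N(-1)^{N-i}\binom NiF(x+i\eta).$$

Their main theorem gives $b(x,h)=O(h^r)$ for a kernel of order $r$ and a uniformly continuous $f$ under four conditions. Two of these say that, for some $\rho>0$,

$$C^\pm=\liminf_{\eta\to0\pm}\ \sup\{|\Delta^r_\eta f(x+j\eta)|:\ j=0,1,\dots,\ |j\eta|<\rho\}<\infty.\tag{1.3}$$

The other two restrict the same differences farther from $x$.

Other sufficient conditions include Taylor expansions at the single point $x$ (Farrell (1972), Sacks and Ylvisaker (1981)) and higher-order Lipschitz conditions (Mynbaev and Martins-Filho (2010)). Recent work treats piecewise Hölder densities (Duval and Schmisser (2024)) and weak second derivatives (Kabgani and Lotfian (2026)). For a bounded kernel of order $r$, (1.2) shows that it is even enough to have the mean condition of Calderón and Zygmund (1961),

$$h^{-1}\int_{-h}^h|f(x+t)-P(t)|\,dt=O(h^\beta),\tag{1.4}$$

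with $\beta=r$ and a polynomial $P$ such that $P(0)=f(x)$.

Converse theorems are well known for *norms* of the bias (Butzer and Nessel (1971), Kerkyacharian and Picard (1993)), but they do not identify the points at which a rate holds. The closest pointwise converses known to us are those of Marcinkiewicz and Zygmund (1936), Stein and Zygmund (1964) and Ash (1967). They concern finite sums $\sum c_iF(x+u_ih)$. Applied to the distribution function they cover step kernels, but the Epanechnikov kernel already leads to an integral instead of a finite sum.

Neither (1.3) nor (1.4) is necessary for the optimal rate, as two examples show. Both are verified in Section 4.

*Example 1.1.* Let $f(y)=c+|y|^{1/2}\sin|y|^{-\lambda}$ near $0$, where $c=f(0)>0$ and $\lambda>0$. For the minimum variance kernel of order $r$, we have $b(0,h)=O(h^r)$ exactly when $\lambda\ge r-1/2$.

*Example 1.2.* There is a uniformly continuous density for which (1.3), and (1.4) with any $\beta>3/4$, fail at every point of $[0,1]$. In particular it is nowhere differentiable there. With $h=n^{-1/5}$, the biweight kernel nevertheless gives MSE $O(n^{-4/5})$ at almost every point of $[0,1]$. The Epanechnikov kernel, with the same bandwidth, misses this rate at almost every point of $[0,1]$.

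Our purpose is to find the exact conditions. For kernels of finite type, defined below, we obtain a finite difference criterion which is necessary and sufficient at almost every point. It rests on an extension of the Marcinkiewicz–Zygmund and Ash theorems, for continuous functions, from finite sums to compactly supported measures with an atom off the origin. For a smaller class of kernels we obtain a criterion valid at every point, including the corners considered in KM. For all square integrable kernels we obtain a necessary condition valid almost everywhere.

Section 2 states the results. Section 3 develops the tools and gives the proofs. Section 4 treats derivative estimators and returns to the examples.

## 2. Main results

We begin with notation. Put $F_0=f$ and $F_m(x)=\int_0^xF_{m-1}(y)dy$. Let $\mathcal P_N$ be the space of polynomials of degree less than $N$, and let

$$e_N(F;x,h)=\inf_{P\in\mathcal P_N}\sup_{|t|\le h}|F(x+t)-P(t)|,\qquad k(z)=\int_0^1K_0(u)u^z\,du.$$

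Let $q$ be the least positive even integer with $k(q)\ne0$; it exists by the Weierstrass approximation theorem. Thus $q$ is the order of the symmetric kernel $K_0(|u|)/2$, and $q\geq r$ when $K_0$ has order $r$.

We say that $K_0$ is of *type* $m\ge1$ if

$$K_0(u)=\frac1{(m-1)!}\int_{(u,1]}(v-u)^{m-1}d\mu(v)\quad\text{for almost all }u\in(0,1),\tag{2.1}$$

where $\mu$ is a finite signed measure on $(0,1]$ with at least one atom. Equivalently, $K_0^{(m-1)}$ has bounded variation on $(0,\infty)$ and has a jump there. Such a kernel is of *finite type*. It is *simple* if $\mu$ is a nonzero mass at 1 plus an absolutely continuous measure.

Every piecewise polynomial kernel is of finite type, and every kernel which is a polynomial on $(0,1)$ is simple. The uniform, Epanechnikov and biweight kernels are proportional to $(1-u^2)^{m-1}$ with $m=1,2,3$. They have type $m$ and $q=2$.

Constants implied by $O(\cdot)$ may depend on $f$ and $x$.

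**THEOREM 2.1.** *Let $f$ be a bounded density, let $K_0$ be of type $m$, and let $s>0$ and $c>0$. For almost every $x$ the following are equivalent:*

(a) *$b(x,h)=O(h^s)$ as $h\downarrow0$;*

(b) *$E(\hat f(x)-f(x))^2=O(n^{-2s/(2s+1)})$ when $h=cn^{-1/(2s+1)}$;*

(c) *$\Delta_\eta^{m+q}F_m(x)=O(\eta^{s-q})$ as $\eta\downarrow0$;*

(d) *$e_{m+q}(F_m;x,h)=O(h^{m+s})$ as $h\downarrow0$.*

*Statements* (a) *and* (b) *are equivalent at every $x$, and* (d) *implies them at every Lebesgue point of $f$.*

*If $s=q$, then at almost every $x$ where these statements hold, $D(x)=\lim_{\eta\to0}\Delta_\eta^{m+q}F_m(x)$ exists and is finite. At these points, as $h\to0$,*

$$b(x,h)=\frac{k(q)D(x)}{q!}h^q+o(h^q),\qquad \operatorname{Var}\hat f(x)=\frac{f(x)\int K_0^2+o(1)}{2nh}.\tag{2.2}$$

*Remark 2.1.* With $s=r$, statement (a) is the rate in the main theorem of KM. Condition (c) takes the place of their four conditions. It involves one difference, based at $x$ and taken on one side only.

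The limit $D(x)$ is a generalized Peano derivative in the sense of Lee (1983); see also Menne (2018). That (d) implies (a) comes from the integration by parts familiar in that theory. The main content of the theorem is the converse.

The words "almost every" cannot be removed. At the vertex of the triangular density, a kernel of order $r\ge2$ has zero bias for small $h$, although (d) fails for $s>1$.

The next theorem covers the exceptional points as well. Fix $0\le\alpha<1$. Let $\mathcal V$ be the complex linear span of the functions $t^z(\log t)^j$, where $z$ is a zero of $k$ with $\operatorname{Re}z>-\alpha$ and $j\geq 0$ is less than its multiplicity. Define

$$G_x(t)=t^{-m}\int_0^t\frac{(t-w)^{m-1}}{(m-1)!}g_x(w)\,dw,\qquad \omega(x,h)=\inf_{P\in\mathcal V}\sup_{0<t\le h}(t/h)^\alpha|G_x(t)-P(t)|.$$

**THEOREM 2.2.** *Let $f$ be a bounded density and let $K_0$ be of type $m$. For every $x$ and every $h>0$,*

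$$\sup_{0<t\le h}(t/h)^\alpha|b(x,t)|\le\|\mu\|\,\omega(x,h),\tag{2.3}$$

*where $\|\mu\|$ is the total variation. Suppose also that $K_0$ is simple and that $k$ has no zero on the line $\operatorname{Re}z=-\alpha$, which excludes only countably many $\alpha$. Then $\mathcal V$ is finite dimensional and*

$$\sup_{0<t\le h}(t/h)^\alpha|b(x,t)|\ge c_0\,\omega(x,h),\tag{2.4}$$

*where $c_0>0$ depends only on $K_0$ and $\alpha$. In this case, for every $x$ and every $s>0$, each of* (a) *and* (b) *is equivalent to $\omega(x,h)=O(h^s)$.*

KM recommend the kernel which minimizes $\int K_0^2$. For that kernel the criterion is especially simple.

**COROLLARY 2.1.** *Let $f$ be a bounded density, and let $K_0$ minimize $\int K_0^2$ among kernels of order $r$. At any point $x$, $b(x,h)=O(h^r)$ if and only if there are constants $c_2,\dots,c_r$ such that*

$$\Pr(|X_1-x|\le t)=2f(x)t+c_2t^2+\dots+c_rt^r+O(t^{r+1}),\qquad t\downarrow0.\tag{2.5}$$

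The following proposition shows how the hypotheses of KM fit in.

**PROPOSITION 2.1.** *Let $f$ be continuous and satisfy* (1.3). *Then its $r$-th distributional derivative is bounded by $C^+$ on $(x,x+\rho)$ and by $C^-$ on $(x-\rho,x)$. Consequently there is $P\in\mathcal P_r$ with $P(0)=0$ and*

$$|g_x(t)-P(t)|\le\frac{C^++C^-}{2\,r!}\,t^r,\qquad0\le t\le\rho.\tag{2.6}$$

*Remark 2.2.* For any kernel of order $r$, inserting (2.6) in (1.2) recovers the bias bound of KM, with its constant, for $h\le\rho$. Their other two conditions are not needed for this. If the kernel is also of finite type, (2.6) gives $\omega(x,h)=O(h^r)$, so their rate is a special case of (2.3). The proposition also shows that (1.3) forces $f$ to be $r$ times differentiable almost everywhere near $x$. By Example 1.2, our conditions do not force even one derivative.

Some regularity is unavoidable, however, whichever kernel is used in (1.1).

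**THEOREM 2.3.** *Let $f$ be a bounded density, let $K_0\in L^2(0,1)$ have integral 1, and let $0<\beta<s$. For almost every $x$ at which $b(x,h)=O(h^s)$, there are a polynomial $P_x$ with $P_x(0)=f(x)$ and a set $S$ of Lebesgue density one at $x$ such that*

$$f(y)=P_x(y-x)+O(|y-x|^\beta),\qquad y\to x,\ y\in S.\tag{2.7}$$

*In particular, if $s>1$, then $f$ is approximately differentiable at almost every such $x$.*

*Remark 2.3.* The value $\beta=s$ cannot be allowed in general. Suppose that on an interval $f$ is a constant plus a nonzero multiple of $w(y)=\sum_{j\ge0}2^{-j}\cos2^jy$. Splitting the series gives

$$w(x+t)-w(x)=-t\sum_{2^j\le1/h}\sin2^jx+O(h),\qquad|t|\le h.$$

Hence $b(x,h)=O(h)$ inside the interval. But (2.7) with $\beta=1$ would make the partial sums of $\sum\sin2^jx$ bounded, and they are unbounded almost everywhere (Zygmund (1959), Chapter V).

## 3. Proofs of theorems

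We first prove the real variable theorem behind Theorem 2.1. Let $\nu$ be a finite signed measure on $[-1,1]$ and $N\ge1$ an integer such that

$$\nu(\{a\})\ne0\ \text{ for some }a\ne0,\qquad\int u^Nd\nu(u)\ne0.\tag{3.1}$$

For continuous $F$ put

$$TF(y,t)=\int F(y+tu)\,d\nu(u),\qquad\tau(F;y,h)=\inf_{Q\in\mathcal P_N}\sup_{0\le t\le h}|TF(y,t)-Q(t)|.$$

Generalized differences of this form were studied for globally Hölder functions by Castro, Llorente and Nicolau (2016). Here only continuity is assumed.

**THEOREM 3.1.** *Assume* (3.1), *let $F$ be continuous on the line, and let $\sigma>0$. Then $e_N(F;x,h)=O(h^\sigma)$ at almost every $x$ at which $\tau(F;x,h)=O(h^\sigma)$.*

The proof uses compactness at one scale and then iterates over scales, a scheme borrowed from elliptic regularity theory (see Caffarelli (1989)). The atom is used to turn weak convergence into uniform convergence.

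**LEMMA 3.1.** *Assume* (3.1). *For each $\epsilon>0$ there is $\delta>0$ with the following property. If $F\in C[-4,4]$, $|F|\le1$, and the set $\{y\in[-3,3]:\tau(F;y,1)>\delta\}$ has measure at most $\delta$, then $e_N(F;0,1)\le\epsilon$.*

PROOF. Suppose that $Y_j$ is a counterexample for $\delta=1/j$. Let $\pi(t,t')$ be the polynomial kernel of the orthogonal projection of $L^2[0,1]$ onto $\mathcal P_N$, and set

$$UF(y,t)=TF(y,t)-\int_0^1\pi(t,t')TF(y,t')\,dt',\qquad 0\le t\le 1.$$

Then $\sup_t|UF(y,t)|\le C\tau(F;y,1)$, and $\tau(Y_j;y,1)\le\|\nu\|$. Therefore

$$\int_{-3}^3\sup_{0\le t\le1}|UY_j(y,t)|\,dy\to0.\tag{3.2}$$

Pass to a subsequence along which $Y_j\to Y$ weak\* in $L^\infty[-4,4]$. For $\varphi\in C_c^\infty(-3,3)$, the functions $\int\varphi(y)TY_j(y,t)dy$ converge boundedly on $[0,1]$ to the smooth function

$$H(t)=\iint Y(w)\varphi(w-tu)\,dw\,d\nu(u).$$

By (3.2), $H$ equals its projection onto $\mathcal P_N$. Thus

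$$0=H^{(N)}(0)=(-1)^N\int u^Nd\nu(u)\int Y\varphi^{(N)}.$$

It follows from (3.1) that $Y$ agrees almost everywhere on $(-3,3)$ with some $P\in\mathcal P_N$.

Put $Z_j=Y_j-P$. These functions are uniformly bounded and tend weak\* to zero on $[-3,3]$. Since $TP(y,\cdot)\in\mathcal P_N$, we have $UZ_j=UY_j$. Since $e_N(Y_j;0,1)>\epsilon$, there is $p_j\in[-1,1]$ with $|Z_j(p_j)|>\epsilon$. Consider

$$\begin{aligned}\int_0^1UZ_j(p_j-at,t)\,dt={}&\int\left[\int_0^1Z_j(p_j+(u-a)t)\,dt\right]d\nu(u)\\&-\int\!\!\int_0^1\left[\int_0^1\pi(t,t')Z_j(p_j+ut'-at)\,dt\right]dt'\,d\nu(u).\end{aligned}\tag{3.3}$$

The modulus of the left side is at most $|a|^{-1}$ times the integral in (3.2), so it tends to zero.

On the right, all arguments of $Z_j$ lie in $[-3,3]$. Fix $u$ and $t'$. The second bracket, and also the first when $u\ne a$, is the integral of $Z_j$ against a translate of a fixed integrable function. These translates lie in a compact subset of $L^1[-3,3]$, and bounded weak\* convergence is uniform on such a set. Hence these brackets tend to zero.

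For $u=a$ the first bracket is $Z_j(p_j)$. Dominated convergence in (3.3) now gives $\nu(\{a\})Z_j(p_j)\to0$, a contradiction. □

PROOF OF THEOREM 3.1. The sets

$$S_M=\{y:\tau(F;y,h)\le Mh^\sigma\text{ for }0<h\le1\},\qquad M=1,2,\dots,$$

are closed, and their union is the set where $\tau=O(h^\sigma)$. By the Lebesgue density theorem it suffices to treat a density point $x$ of some $S_M$.

Take $\epsilon=4^{-\sigma}/2$ and the corresponding $\delta$ of Lemma 3.1. Choose $h_0\le1$ so that $[x-3h,x+3h]\setminus S_M$ has measure at most $\delta h$ for $h\le h_0$. For such $h$ put

$$\lambda=\max\{e_N(F;x,4h),\ Mh^\sigma/\delta\},$$

and let $P\in\mathcal P_N$ be a best uniform approximation to $F(x+ht)$ on $|t|\le4$. The function $\tilde F(t)=\{F(x+ht)-P(t)\}/\lambda$ is bounded by 1 on $[-4,4]$. Whenever $x+hy\in S_M$,

$$\tau(\tilde F;y,1)=\tau(F;x+hy,h)/\lambda\le\delta.$$

Lemma 3.1 therefore gives $e_N(F;x,h)\le\epsilon\lambda$. With $\Theta(h)=h^{-\sigma}e_N(F;x,h)$, this reads

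$$\Theta(h)\le\max\{\Theta(4h)/2,\ \epsilon M/\delta\},\qquad h\le h_0.$$

Since $\Theta$ is bounded on $[h_0,4h_0]$, iteration shows that it is bounded on $(0,h_0]$. □

We also need a standard telescoping argument.

**LEMMA 3.2.** *For small $h$ of the form $2^{-i}$, let $P_h(t)=\sum_{j<N}c_j(h)t^j$ satisfy $\sup_{0\le t\le h}|P_{2h}(t)-P_h(t)|=O(h^\sigma)$. Then $c_j(h)=c_j+O(h^{\sigma-j})$ for some constant $c_j$ when $j<\sigma$, and $c_j(h)=O(h^{\sigma-j})$ when $j>\sigma$.*

PROOF. Scaling and the equivalence of norms on $\mathcal P_N$ give $c_j(2h)-c_j(h)=O(h^{\sigma-j})$. Sum over the smaller scales if $j<\sigma$, and over the larger scales if $j>\sigma$. □

Two classical results will be quoted.

(I) Let $F$ be continuous. Suppose that at each $x$ of a measurable set there is $P_x\in\mathcal P_N$ with $F(x+t)=P_x(t)+O(|t|^N)$. Then at almost every $x$ of that set, $F(x+t)=P_x(t)+D(x)t^N/N!+o(|t|^N)$ for a finite $D(x)$. See Marcinkiewicz and Zygmund (1936), or Zygmund (1959), Chapter XI, Section 4.

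(II) Let $\hat\ell$ be the Laplace transform of $\ell\in L^1(0,\infty)$. If $1+\hat\ell$ has no zero in the closed right half-plane, then $1/(1+\hat\ell)=1+\hat\ell_1$ for some $\ell_1\in L^1(0,\infty)$. See Paley and Wiener (1934).

PROOF OF THEOREM 2.1. Write $F=F_m$, $N=m+q$ and $\sigma=m+s$. For real $t$ let

$$R_x(t)=\int_0^t\frac{(t-w)^{m-1}}{(m-1)!}\{f(x+w)-f(x)\}\,dw.$$

By Taylor's formula, $F(x+t)-R_x(t)$ is a polynomial in $t$ of degree at most $m$. Let $\check\mu$ be the reflection of $\mu$ in the origin, and put $\nu=\{\mu+(-1)^m\check\mu\}/2$. Substituting (2.1) in (1.2) and using Fubini's theorem gives

$$h^mb(x,h)=\int R_x(hu)\,d\nu(u).\tag{3.4}$$

The same substitution in the definition of $k$ gives

$$A(z):=\int v^{m+z}d\mu(v)=(z+1)\cdots(z+m)\,k(z),\qquad\operatorname{Re}z>-1.\tag{3.5}$$

Now $\int u^{m+i}d\nu$ equals $A(i)$ for even $i\ge0$ and vanishes for odd $i$. Hence

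$$\int u^jd\nu=0\quad(m<j<N),\qquad\int u^Nd\nu=\frac{N!}{q!}k(q)\ne0.\tag{3.6}$$

In particular $\nu$ satisfies (3.1).

*(a) and (b) are equivalent everywhere.* We have

$$\operatorname{Var}\hat f(x)=\frac1{2nh}\int_0^1K_0^2(u)\{f(x)+g_x(hu)\}du-\frac1n\{E\hat f(x)\}^2=O((nh)^{-1}).\tag{3.7}$$

So (b) says exactly that $b(x,h_n)=O(h_n^s)$ for $h_n=cn^{-1/(2s+1)}$. Also $|R_x'(t)|\le C|t|^{m-1}$ almost everywhere. By (3.4), the oscillation of $h^mb(x,h)$ on $[h_{n+1},h_n]$ is therefore $O(h_n^m/n)=O(h_n^{m+s})$. Thus the bound along $h_n$ is equivalent to (a).

*(a) implies (d) almost everywhere.* By (3.4), $TF(x,h)$ differs from $h^mb(x,h)$ by a polynomial in $h$ of degree at most $m<N$. So (a) gives $\tau(F;x,h)=O(h^\sigma)$, and Theorem 3.1 applies.

*(c) and (d) are equivalent almost everywhere.* As $\Delta_\eta^N$ annihilates $\mathcal P_N$, (d) implies (c) everywhere. For the converse, apply Theorem 3.1 to the measure with masses $(-1)^{N-i}\binom Ni$ at the points $i/N$, $0\le i\le N$. Its $N$-th moment is $N!/N^N$, and for this measure $TF(x,t)=(t/N)^N\Delta^N_{t/N}F(x)$.

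*(d) implies (a) at Lebesgue points.* At such a point $R_x(t)=o(|t|^m)$. For $h=2^{-i}$ choose $P_h=\sum_{j<N}c_j(h)t^j$ with $\sup_{|t|\le h}|R_x-P_h|=O(h^\sigma)$. Lemma 3.2 applies to these polynomials. Moreover $\sup_{|t|\le h}|P_h|=o(h^m)$, so the limits $c_j$ vanish for $j\le m$. Consequently

$$\sup_{|t|\le h}\Big|R_x(t)-\sum_{m<j<N}c_j(h)t^j\Big|=O(h^\sigma).\tag{3.8}$$

By (3.4) and (3.6), $t^mb(x,t)=O(h^\sigma)$ for $h/2<t\le h$. This is (a).

*The case $s=q$.* Now $\sigma=N$, so Lemma 3.2 lets us replace every $c_j(h)$ in (3.8) by its limit. By (I), at almost every point satisfying (d),

$$R_x(t)=\sum_{m<j<N}c_jt^j+D(x)\frac{t^N}{N!}+o(|t|^N).$$

This gives $\Delta^N_\eta F(x)\to D(x)$. Together with (3.4) and (3.6) it gives the first formula of (2.2). The second follows from (3.7) at Lebesgue points, because $K_0$ is bounded. □

PROOF OF THEOREM 2.2. By (3.4), $b(x,\cdot)=\Lambda G_x$, where

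$$\Lambda G(t)=\int G(tv)v^md\mu(v).$$

We have $\Lambda t^z=A(z)t^z$. Differentiating in $z$ and using (3.5) shows that $\Lambda$ annihilates $\mathcal V$. Thus $b(x,\cdot)=\Lambda(G_x-P)$ for all $P\in\mathcal V$, and (2.3) follows because $v^{m-\alpha}\le1$.

For (2.4) we use the factorization method for Wiener–Hopf equations (Krein (1962)). Since $\mathcal V$ is invariant under dilations and $\Lambda$ commutes with them, we may take $h=1$. Let $\mathcal X$ be the Banach space of continuous complex functions on $(0,1]$ with $\|G\|=\sup t^\alpha|G(t)|<\infty$. It contains $G_x$ and $\mathcal V$. We shall show that $\Lambda$ maps $\mathcal X$ onto itself with null space $\mathcal V$. The open mapping theorem then gives (2.4).

Let $\mathcal A$ be the algebra of operators on $\mathcal X$ of the form

$$G\mapsto\kappa G(t)+\int_0^1\ell(v)G(tv)\,dv,\qquad\int_0^1|\ell(v)|v^{-\alpha}dv<\infty.$$

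Such an operator is determined by its symbol $\kappa+\int_0^1\ell(v)v^zdv$ on $\operatorname{Re}z\ge-\alpha$, and symbols multiply under composition. By (II), after the substitution $v=e^{-\xi}$, the operator is invertible if $\kappa\ne0$ and its symbol has no zero in this half-plane.

Since $K_0$ is simple, $\Lambda$ belongs to $\mathcal A$, with symbol $A$ and $\kappa=\mu(\{1\})\ne0$. By the Riemann–Lebesgue lemma, $A(z)\to\kappa$ as $|z|\to\infty$ in the half-plane. So $A$ has finitely many zeros $z_1,\dots,z_p$ there, counted with multiplicity, and all have real part greater than $-\alpha$. Thus $\dim\mathcal V=p$.

Suppose that a symbol with density $\ell$ vanishes at $z_j$. By Fubini's theorem, its quotient by $z-z_j$ is $\int_0^1\ell_1(w)w^zdw$, where

$$\ell_1(w)=-w^{-z_j-1}\int_0^w\ell(v)v^{z_j}dv,\qquad\int_0^1|\ell_1|w^{-\alpha}dw\le\frac{\int_0^1|\ell|v^{-\alpha}dv}{\operatorname{Re}z_j+\alpha}.$$

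Multiplying the symbol by $(z+1)/(z-z_j)=1+(z_j+1)/(z-z_j)$ therefore yields another symbol with the same $\kappa$. Removing the zeros in turn, we obtain $\Lambda=\Lambda_0\Lambda_1\cdots\Lambda_p$. Here $\Lambda_0$ is invertible, and for $j\ge1$ the operator $\Lambda_j$ has symbol $(z-z_j)/(z+1)$, that is,

$$\Lambda_jG(t)=G(t)-\frac{z_j+1}t\int_0^tG(w)\,dw.$$

The null space of $\Lambda_j$ is spanned by $t^{z_j}$. To see that $\Lambda_j$ is onto, take $H\in\mathcal X$ and put

$$\Gamma(t)=-t^{z_j+1}\int_t^1w^{-z_j-1}H(w)\,dw.$$

Then $|\Gamma(t)|\le\|H\|t^{1-\alpha}/(\operatorname{Re}z_j+\alpha)$ and $\Gamma'=H+(z_j+1)\Gamma/t$. Hence $\Gamma'\in\mathcal X$ and $\Lambda_j\Gamma'=H$.

It follows that $\Lambda$ is onto and that its null space has dimension at most $p$. This null space contains $\mathcal V$, so it equals $\mathcal V$, and (2.4) is proved. The last assertion follows from (2.3), (2.4) and the equivalence of (a) and (b). □

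PROOF OF COROLLARY 2.1. By orthogonal projection, the minimizer is the element of $\mathcal P_r$ with $k(0)=1$ and $k(1)=\dots=k(r-1)=0$. Its transform $k$ is a linear combination of $(z+1)^{-1},\dots,(z+r)^{-1}$, so

$$k(z)=\prod_{j=1}^{r-1}(1-z/j)\Big/\prod_{j=1}^r(1+z/j).$$

In particular $k(r)\ne0$, and $K_0(1-)=\lim_{z\to+\infty}zk(z)\ne0$. Thus $K_0$ is simple of type 1. We may take $\alpha=0$, and then $\mathcal V$ is spanned by $t,\dots,t^{r-1}$. Finally,

$$G_x(t)=\Pr(|X_1-x|\le t)/(2t)-f(x).$$

By Lemma 3.2 with $\sigma=r$, the condition $\omega(x,h)=O(h^r)$ is equivalent to (2.5). □

PROOF OF PROPOSITION 2.1. Let $\varphi\in C_c^\infty(x,x+\rho)$. Summation by parts gives

$$\eta\sum_j\varphi(x+j\eta)\Delta_\eta^rf(x+j\eta)=(-1)^r\eta\sum_jf(x+j\eta)\Delta^r_{-\eta}\varphi(x+j\eta).$$

Let $\eta\downarrow0$ along a sequence attaining the lower limit in (1.3). We obtain $|\int f\varphi^{(r)}|\le C^+\int|\varphi|$, which is the asserted bound to the right of $x$. The left side is treated in the same way. Averaging the two one-sided Taylor formulas at $x$ gives (2.6). □

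PROOF OF THEOREM 2.3. We first show that a suitable mixture of dilates of $K_0$ is smooth, even at the origin.

The function $k$ is analytic for $\operatorname{Re}z>-1/2$ and bounded for $\operatorname{Re}z\ge-1/3$, and $k(0)=1$. Put $\zeta=z+1/4$, and let $\zeta_j$ be the zeros of $k(\zeta-1/4)$ in $\operatorname{Re}\zeta>0$, counted with multiplicity. They have no finite accumulation point. The Blaschke condition in the larger half-plane $\operatorname{Re}z>-1/3$ gives

$$\sum_j(1+\operatorname{Re}\zeta_j)/|\zeta_j|^2<\infty.\tag{3.9}$$

By Blaschke factorization (Garnett (1981), Chapter II), $k(z)=\mathcal B(\zeta)k_1(\zeta)$, where

$$\mathcal B(\zeta)=\prod_j\frac{1-\zeta/\zeta_j}{1+\zeta/\bar\zeta_j}$$

and $k_1$ is bounded and has no zeros in $\operatorname{Re}\zeta>0$. Harnack's inequality, applied to $\log(\|k_1\|_\infty/|k_1|)$, gives $|1/k_1(\zeta)|\le\exp\{C(1+|\zeta|^2)\}$ for $\operatorname{Re}\zeta\ge1/8$. By (3.9), a bound of the same form holds everywhere for the entire functions

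$$W(\zeta)=\prod_j\{(1-\zeta/\zeta_j)(1-\zeta/\bar\zeta_j)\},\qquad W(\zeta)/\mathcal B(\zeta)=\prod_j(1-\zeta^2/\bar\zeta_j^{\,2}).$$

Since $k(0)\neq0$, we have $W(1/4)\ne0$. Set

$$B(z)=e^{-z^4}W(z+1/4)/W(1/4).$$

Then $B$ is entire, $B(0)=1$, and $B/k$ is analytic for $\operatorname{Re}z>-1/4$. On every vertical strip $B$ decreases faster than any power of $|\operatorname{Im}z|$. So does $B/k$ on strips contained in $\operatorname{Re}z\ge-1/8$. For $u>0$ define the real functions

$$\phi(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}B(z)u^{-z-1}dz,\qquad\chi(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=0}\frac{B(z)}{k(z)}u^{-z-1}dz.$$

Moving the contour shows that $\phi$ and all its derivatives decrease faster than any power at $0$ and at $\infty$. It also gives $|\chi(u)|\le C_\xi u^{-\xi-1}$ for each $\xi\ge-1/8$, so that $\int_0^\infty|\chi(v)|(1+v^s)dv<\infty$. By Mellin inversion, $\int_0^\infty\phi=1$ and

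$$\phi(u)=\int_0^\infty\chi(v)K_0(u/v)\frac{dv}v\quad\text{for almost all }u>0,$$

because both sides have integral $B(z)$ against $u^z$ when $\operatorname{Re}z=0$.

Thus $\Phi(u)=\phi(|u|)/2$, with $\Phi(0)=0$, is a Schwartz function of integral 1. The smoothed function $f_h(y)=\int\Phi(u)f(y+hu)du$ satisfies

$$f_h(y)-f(y)=\int_0^\infty\chi(v)b(y,hv)\,dv,\qquad\|f_h^{(j)}\|_\infty\le C_jh^{-j}.\tag{3.10}$$

Now let $S_M=\{y:|b(y,h)|\le Mh^s\text{ for all }h>0\}$. These sets are Borel, since $b$ is continuous in $h$. They exhaust the set where $b=O(h^s)$, since $b$ is bounded. Let $x\in S_M$ be a density point of $S_M$. By increasing $\beta$ we may assume that it is not an integer.

Put $\theta=\beta/s<1$ and choose $N$ with $N(1-\theta)\ge\beta$. For small $\rho$ take $h=\rho^\theta$, and let $P_\rho\in\mathcal P_N$ be the Taylor polynomial of $f_h(x+\cdot)$ at $0$. By (3.10),

$$|f(x+t)-P_\rho(t)|\le C\{h^s+(\rho/h)^N\}\le2C\rho^\beta\qquad(|t|\le\rho,\ x+t\in S_M).\tag{3.11}$$

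For small $\rho$, these $t$ fill at least half of $[-\rho,\rho]$. They therefore include $N$ points at mutual distances at least $\rho/(2N)$. Lagrange interpolation at these points gives $\sup_{|t|\le\rho}|P_{2\rho}-P_\rho|=O(\rho^\beta)$.

By Lemma 3.2, there is a single polynomial $P_x$ with $\sup_{|t|\le\rho}|P_\rho-P_x|=O(\rho^\beta)$ for $\rho=2^{-i}$. Together with (3.11), this proves (2.7) with $S=S_M$. Taking $t=0$ gives $P_x(0)=f(x)$. □

## 4. Concluding remarks

Theorem 3.1 requires no symmetry, so it also applies to asymmetric kernels and to estimators of derivatives. Let $L$ vanish off $(-1,1)$. Suppose that $L(u)$ and $L(-u)$, $0<u<1$, have the form (2.1), with the same $m$ and with finite measures $\mu_+$ and $\mu_-$, at least one of which has an atom. Let $0\le p<r$ be integers, and assume that

$$\int u^pL=p!,\qquad\int u^jL=0\quad(0\le j<r,\ j\ne p),\qquad\int u^rL\ne0.$$

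Define $\hat f^{(p)}(x)=(nh^{p+1})^{-1}\sum_iL((X_i-x)/h)$.

**THEOREM 4.1.** *Let $f$ be a bounded density and let $L$ be as above. For almost every $x$, there is a number $l(x)$ with $E\hat f^{(p)}(x)=l(x)+O(h^{r-p})$ if and only if*

$$\limsup_{\eta\downarrow0}|\Delta_\eta^{m+r}F_m(x)|<\infty.$$

*At almost every such point, $l(x)=\lim_{\eta\to0}\Delta_\eta^{m+p}F_m(x)$.*

PROOF. With $\nu=\mu_++(-1)^m\check\mu_-$, the calculations giving (3.4) and (3.5) now give

$$h^{m+p}E\hat f^{(p)}(x)=h^mf(x)\int L+\int R_x(hu)d\nu(u),\qquad\int u^{m+j}d\nu=\frac{(m+j)!}{j!}\int u^jL.$$

Take $N=\sigma=m+r$. As in the proof of Theorem 2.1, either condition implies almost everywhere that $e_N(F_m;x,h)=O(h^N)$, and hence that

$$R_x(t)=\sum_{m<j<N}c_jt^j+O(|t|^N).$$

This expansion implies both conditions. It also shows that $l(x)$ and the stated limit both equal $(m+p)!\,c_{m+p}$ when $p\ge1$, and $f(x)$ when $p=0$. □

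*Example 1.1 (continued).* Two integrations by parts give

$$\Pr(|X_1|\le t)=2ct+2\lambda^{-1}t^{\lambda+3/2}\cos t^{-\lambda}+O(t^{2\lambda+3/2}).$$

So (2.5) holds if $\lambda\ge r-1/2$. It fails otherwise, because a polynomial divided by $t^{\lambda+3/2}$ has a finite or infinite limit at $0$, whereas $\cos t^{-\lambda}$ has none. Corollary 2.1 gives the claim.

*Example 1.2 (continued).* Fix $0<\gamma<1$ and $\psi\in C_c^\infty(-1/2,1/2)$ with $\psi(0)=1$. Then $\|\psi^{(i)}\|_\infty\ge1$ for every $i$. Put $a_j=2^{-j}/\max_{i\le j+1}\|\psi^{(i)}\|_\infty$ and $w_0=1$. For $j\ge1$, choose $d_j$ to be the reciprocal of an integer with $d_j\le\min(a_j,w_{j-1})^j$, and set $w_j=d_j^{1+\gamma}$. Let $f_0$ be a smooth compactly supported density equal to $1/4$ on $[-1,2]$, and define

$$f=f_0+\frac14\sum_{j\ge1}p_j,\qquad p_j(y)=a_j\sum_{l=0}^{1/d_j}\psi^{(j)}\left(\frac{y-ld_j}{w_j}\right).$$

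Since $|p_j|\le2^{-j}$ and $\int p_j=0$, this is a uniformly continuous density. For a kernel of type $m$ and $0<s\le q$, we claim that (a) holds almost everywhere on $[0,1]$ if $s<m\gamma$, and fails almost everywhere on $[0,1]$ if $s>m\gamma$.

Up to a smooth summand, $4F_m$ equals $\sum_{j\ge m}\Pi_j$, where

$$\Pi_j(y)=a_jw_j^m\sum_{l=0}^{1/d_j}\psi^{(j-m)}\left(\frac{y-ld_j}{w_j}\right),\qquad a_jw_j^m\le\|\Pi_j\|_\infty\le2^{-j}w_j^m.$$

Suppose first that $s<m\gamma$. Put $\rho_j=w_j^{m/(m+s)}\ge w_j$. Then $\rho_j/d_j=d_j^{(m\gamma-s)/(m+s)}$ is summable. By the Borel–Cantelli lemma, almost every $x\in[0,1]$ is farther than $2\rho_j$ from $d_j\mathbb Z$ for all large $j$. For these $j$, the function $\Pi_j$ vanishes on $[x-h,x+h]$ unless $h>\rho_j$, and in that case $\|\Pi_j\|_\infty\le2^{-j}h^{m+s}$. The finitely many other terms are smooth. Thus (d) holds, and so does (a).

Next fix any $x\in[0,1]$ and any $N>m$. Choose $y_j$ within $d_j$ of $x$ at which $|\Pi_j|$ is maximal. For large $j$, the function $\Pi_j$ vanishes at $y_j+w_j,\dots,y_j+Nw_j$. It therefore contributes at least $a_jw_j^m$ in modulus to $4w_j^N\Delta^N_{w_j}F_m(y_j)$.

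The smooth summand and the terms with $i<j$ contribute $O(w_j^{m+1}/w_{j-1})$, since $\|\Pi_i^{(m+1)}\|_\infty\le2^{-i}/w_i$. The terms with $i>j$ contribute $O(w_{j+1}^m)$. Both quantities are $o(a_jw_j^m)$ by the choice of the $d_j$. Hence, for some $c>0$ and all large $j$,

$$e_N(F_m;x,2d_j)\ge c\,a_jw_j^m\ge c\,d_j^{\,m+m\gamma+1/j}.\tag{4.1}$$

If $s>m\gamma$, then (d) fails throughout $[0,1]$, and Theorem 2.1 proves the rest of the claim.

Condition (1.4) implies $e_N(F_1;x,h)=O(h^{1+\beta})$ for large $N$. By (4.1) with $m=1$, it therefore fails at every $x\in[0,1]$ when $\beta>\gamma$. In particular $f$ is nowhere differentiable on $[0,1]$, and by Proposition 2.1 condition (1.3) fails at each of these points.

Finally take $\gamma=3/4$ and $s=q=2$. Then $m\gamma=9/4$ for the biweight kernel and $m\gamma=3/2$ for the Epanechnikov kernel, which gives the assertions in Section 1.

For kernels not of finite type, such as infinitely differentiable ones, Theorem 2.3 supplies only a necessary condition. We have not obtained an exact criterion in that case.
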